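# Shuffles of payoff types and global-game selection under heterogeneous evolutionary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents with persistent payoff types revise their actions myopically and never make mistakes. Occasionally two agents with nearby types exchange types, which changes neither the type distribution nor the aggregate strategy. We prove that, when these shuffles are small and rare, a large population concentrates near the global maximizers of the potential. With strategic complementarity and a unique maximizer, this is the global-game selection. The theorem covers finite-action aggregate potential games with continuous additive types on a box, dominance regions and finitely many equilibria. It holds for a broad class of revision protocols and for either order of the large-population and rare-shuffle limits. Up to scale, exactly one norm on types gives this result in all such games. The selection is not equivalent to the distributional stability of Zusai (2018a). However, in binary coordination games with two stable equilibria, his payoff-deficit criterion and the global-game criterion are the two ends of one formula, indexed by payoff sensitivity.

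# 1 Introduction

In this paper, we study equilibrium selection in a heterogeneous population whose only disturbance is a change in who has which payoff type. Ely and Sandholm (2005) prove that, under the standard best response dynamic (BRD), the aggregate strategy evolves independently of the *strategy composition*, the joint distribution of types and actions. Zusai (2018a) shows that the composition matters once switching rates respond to payoff gains, as in the tempered BRD (Zusai, 2018b): a badly sorted population can leave a locally stable equilibrium for good. He calls an equilibrium *distributionally stable* if it attracts nearby aggregate strategies from every composition, and he ends with two open questions. Can heterogeneous evolutionary dynamics explain the selection made by global games (Carlsson and van Damme, 1993)? And is distributional stability equivalent to stochastic stability under rare shuffles of types?

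We answer yes to the first question for potential games, and no to the second. In our model, agents switch only to better actions. At a rate of order $\varepsilon$, two agents whose types differ by at most $\delta$ exchange types and keep their actions. We assume finitely many actions, continuous additive types on a box, dominance regions and finitely many equilibria. Theorem 1 determines the exponential order of the entire stationary distribution. With $N$ agents, it is approximately that of a Gibbs distribution for the potential, with inverse temperature $\delta^{-1}\log(1/\varepsilon)$. Once a small $\delta$ is fixed, the estimate is uniform over large $N$ and small $\varepsilon$. Hence the population maximizes the potential. In supermodular games with a unique maximizer, nearly every agent takes the action that the global game assigns to his type.

Theorem 2 shows that this holds in all such games if and only if the distance between types is measured by the largest change in a payoff difference. Theorem 3 concerns binary games with positive externality. There we let revisions become more sensitive to payoffs as shuffles become rare, and obtain an explicit selection formula that connects the global game with Zusai's criterion.

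Stochastic stability usually rests on mistakes (Kandori, Mailath and Rob, 1993; Young, 1993) or on transitory payoff shocks (Myatt and Wallace, 2003). The closest earlier result is that logit choice selects potential maximizers (Blume, 1993, 1997). It relies on the logit formula and on reversibility. Other choice noise can select other equilibria even with two actions, a case in which Sandholm (2010) also shows that the order of limits is immaterial. Our process is irreversible and has no choice noise. Dynamic foundations for global-game selection have been based on common payoff shocks and foresight (Burdzy, Frankel and Pauzner, 2001) and on learning across similar games (Steiner and Stewart, 2008). Here the game is fixed and agents are myopic. The idea of shuffling types is Zusai's. Our proof of Theorem 1 borrows the embedded chain of Freidlin and Wentzell (1998) and the idea of weak reversibility from Hajek (1988).

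Section 2 presents the model and Section 3 the selection results. Section 4 compares them with distributional stability, and Section 5 concludes. Proofs are in the appendix.

# 2 Model

## 2.1 Aggregate potential games with payoff heterogeneity

Let $\mathcal A$ be a set of $A\ge2$ actions. An **aggregate strategy** is a probability vector $x$ on $\mathcal A$. An agent of **type** $\theta\in\mathbb R^A$ earns $F_a(x)+\theta_a$ from action $a$. We assume that $F=\nabla f$ for a continuously differentiable function $f$. The **payoff deficit** of action $a$ is

$$u_a(x,\theta):=\max_b\{F_b(x)+\theta_b\}-F_a(x)-\theta_a .$$

Types have distribution $\mathbb P$. We call $x$ an **aggregate equilibrium** if it equals the distribution of best responses to $x$.

**Assumption 1** (Continuous types). *The support of $\mathbb P$ is a box $\Theta=\prod_a[\underline\theta_a,\bar\theta_a]$, and $\theta_a-\theta_b$ has no atom for any $a\ne b$.*

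**Assumption 2** (Dominance regions). *$F_a(x)+\bar\theta_a>F_b(x)+\underline\theta_b$ for all $x$ and all $a\neq b$.*

**Assumption 3** (Finiteness). *There are finitely many aggregate equilibria.*

One side of the box may be a single point. The types with a dominant action may have arbitrarily small mass.

The potential of the heterogeneous game is $f$ plus the average idiosyncratic payoff; see Zusai (2019) for heterogeneous potential games in general. Maximizing over compositions gives the **aggregate potential**

$$\phi(x):=f(x)+\max\mathbb E[\theta_{\mathfrak a}],$$

where the maximum is over joint distributions of a type $\theta$ and an action $\mathfrak a$ with marginals $\mathbb P$ and $x$.

In a **binary game**, $x\in[0,1]$ is the mass of participants. Participation pays $F(x)$, and staying out pays a scalar $\theta$ with c.d.f. $P$. Up to a constant,

$$\phi(x)=\int_0^xD(y)\,dy,\qquad\text{where } D(y):=F(y)-P^{-1}(y).$$

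Here $P^{-1}(y)$ is the cut-off type of a perfectly sorted composition.

## 2.2 Revisions in a finite population

For each $N$, there are $N$ **positions** with types $\theta^1,\dots,\theta^N\in\Theta$. Their empirical distribution converges weakly to $\mathbb P$. Each position is held by one agent. A **composition** $X\in\mathcal A^N$ lists the action taken at each position. Let $\bar x(X)$ be its aggregate strategy, and let $d(X,Y)$ be the fraction of positions at which $X$ and $Y$ differ.

The **gain** from a switch in the $N$-agent game is $N$ times the resulting change in

$$\Phi(X):=f^N(\bar x(X))+\frac1N\sum_i\theta^i_{X_i}.$$

We require that, uniformly, $f^N\to f$ and

$$N\big[f^N(x+(e_b-e_a)/N)-f^N(x)\big]-\big[F_b(x)-F_a(x)\big]\to0,$$

where $e_a$ is the $a$-th unit vector. This holds for $f^N=f$ and for random matching in common-interest games. In binary games, we let each of $n$ participants earn $F(n/N)$, which also meets the requirement. Write $\Phi^*:=\max_X\Phi(X)$.

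**Definition 1** (Improving dynamic). Agents switch at Poisson rates that may depend on their position and on the whole composition. The dynamic is **improving** if, for some nondecreasing function $q:(0,\infty)\to(0,1]$:

i) each agent's total switching rate is at most one;

ii) only switches with a positive gain occur;

iii) an agent whose largest gain is $g>0$ switches to a best response at rate at least $q(g)$.

The standard BRD and tempered BRDs are improving, as is the Smith dynamic after a rescaling of time. Different types may use different protocols. Except in Section 4.2, $q$ does not vary with the population size or the shuffle rate.

## 2.3 Shuffles of payoff types

Only payoff differences matter for choice. We therefore measure a change $z$ in type by

$$\|z\|:=\max_az_a-\min_az_a .$$

If each payoff can be disturbed anywhere within a common interval of length $\delta$, then the possible changes are, up to additive constants, exactly those with $\|z\|\le\delta$.

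**Definition 2** (Shuffle kernel). A **shuffle kernel of size $\delta$** is a symmetric function $K:\Theta^2\to[0,1]$ that vanishes where $\|\theta-\theta'\|>\delta$ and, for each $\delta'<\delta$, is bounded away from zero where $\|\theta-\theta'\|\le\delta'$.

Each pair of positions $\{i,j\}$ undergoes a **swap** at rate $\varepsilon K(\theta^i,\theta^j)/N$, where $\varepsilon\in(0,1)$. The two agents trade positions and keep their actions, so $X_i$ and $X_j$ are interchanged. Swap rates do not depend on actions or on the aggregate strategy.

For large $N$, swaps generate all permutations of positions, and each action is dominant at some position. Hence the process is irreducible. Denote its stationary distribution by $\mu$. A composition is **stochastically stable** if its mass stays positive in the limit $\varepsilon\to0$ with $N$ fixed.

# 3 Stochastic stability under small shuffles

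## 3.1 The stationary distribution

Put $\beta:=\delta^{-1}\log(1/\varepsilon)$.

**Theorem 1** (Long-run distribution of compositions). *Suppose that Assumptions 1–3 hold. For every $\eta>0$ there is $\bar\delta>0$ with the following property. For every kernel of size $\delta\le\bar\delta$ and every improving dynamic, there are $\bar N$ and $\bar\varepsilon>0$ such that, for all $N\ge\bar N$, all $\varepsilon\le\bar\varepsilon$ and all compositions $X$,*

$$\mu(X)\le e^{-\beta N(\Phi^*-\Phi(X)-\eta)},\qquad \mu\{Y:d(X,Y)\le\eta\}\ge e^{-\beta N(\Phi^*-\Phi(X)+\eta)}. \tag{1}$$

**Corollary 1** (Selection of the potential maximizer). *Suppose that Assumptions 1–3 hold, and let $V$ be an open neighborhood of $\operatorname{argmax}\phi$. There are $c,\bar\delta>0$ such that, for every kernel of size $\delta\le\bar\delta$ and every improving dynamic, there are $\bar N$ and $\bar\varepsilon>0$ with*

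$$\mu\{X:\bar x(X)\notin V\}\le\varepsilon^{cN/\delta}\qquad\text{for all }N\ge\bar N,\ \varepsilon\le\bar\varepsilon. \tag{2}$$

To see why the potential appears, note that a swap lowers $N\Phi$ by at most $\delta$, while a revision never lowers it. So a loss of $u$ requires at least $u/\delta$ swaps. Conversely, an action whose deficit is $u$ for one type is optimal for another type at distance $u$. An agent of the second type adopts it voluntarily, and about $u/\delta$ swaps carry it to the first type. The action thus turns up there with a probability of order $\varepsilon^{u/\delta}=e^{-\beta u}$.

Two difficulties separate this intuition from a proof. First, carrying an action across the type space displaces other actions on the way. Second, the process gains potential by revisions but loses it only by swaps, so detailed balance fails. We deal with the first by routing actions through a small reserved set of positions. For the second, we balance the frequencies of passages between groups of equilibria. Moving agents in batches keeps both steps uniform in $N$.

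## 3.2 Relation with global games and risk dominance

Number the actions $1,\dots,A$, and suppose that the $N$-agent game is supermodular in this order. To form a global game, add $sa$ to the payoff of action $a$, where the state $s$ has a normal prior. The types are commonly known. Agent $i$ observes $s+\nu\xi_i$, where the $\xi_i$ are bounded, have densities, and are independent of each other and of $s$.

Frankel, Morris and Pauzner (2003, Theorem 1) prove that, as $\nu\to0$, the strategies surviving iterated strict dominance converge almost everywhere to a single nondecreasing profile $X^G(\cdot)$. The **global-game selection** is $X^G(0)$.

**Corollary 2** (Selection of the global-game equilibrium). *Suppose that Assumptions 1–3 hold and that $\phi$ has a unique maximizer. Suppose also that each $N$-agent game is supermodular and that its potential $\Phi$ has a unique maximizer. Then $X^G(0)$ does not depend on the distribution of the signal noise. For every $\eta>0$, the bound (2) holds, with the same quantifiers, for the event $\{X:d(X,X^G(0))>\eta\}$.*

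That global games select potential maximizers is known (Ui, 2001; Frankel, Morris and Pauzner, 2003). The new statement is that shuffles lead to the same profile.

For a familiar case, take the binary game $F(x)=x-p$ with $\mathbb P$ symmetric around zero. Then

$$\phi(x)-\phi(1-x)=(2x-1)(1/2-p),\qquad \phi'(1/2)=1/2-p.$$

So a majority takes the risk-dominant action at every maximizer of $\phi$.

## 3.3 Which shuffles select the potential maximizer?

The values of the kernel are irrelevant for selection, but the shape of its support is not.

**Theorem 2** (Characterization of the distance between types). *Let $|\cdot|$ be a seminorm on $\mathbb R^A$ that vanishes exactly on constant vectors, and use it in place of $\|\cdot\|$ in Definition 2. The conclusion of Corollary 1 holds in every potential game satisfying Assumptions 1–3 if and only if $|\cdot|$ is a multiple of $\|\cdot\|$. Otherwise it fails in a supermodular game under the standard BRD.*

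With two actions, all these seminorms are proportional. With three or more, shuffles bounded in Euclidean distance, for instance, do not always select the global-game equilibrium. The reason is an asymmetry: it can take a longer move to make an action beat several rivals at once than to let one rival beat it.

# 4 Relation with distributional stability

## 4.1 The two stability notions are not equivalent

Consider a binary game played by a continuum of agents without shuffles. Under a tempered BRD, an agent with gain $g>0$ switches at rate $Q(g)$; the standard BRD has $Q\equiv1$. Under these dynamics the aggregate strategy converges to the set of equilibria (Zusai, 2018a, Theorem 2). Under the standard BRD, distributional stability reduces to local stability for $\dot x=P(F(x))-x$.

*Example* 1 (Opposite selections). Let $F(x)=x$, and let $P$ be piecewise linear through

$$(-0.05,\,0),\ (0.05,\,0.02),\ (0.1,\,0.39),\ (0.7,\,0.41),\ (1001,\,0.6),\ (1002,\,1).$$

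The aggregate equilibria are $1/80$, $7/128$ and $2/5$, and the middle one is unstable. We have $P^{-1}\le0.1$ on $[0,0.39]$ and $D\ge0$ on $[0.39,0.4]$. Hence

$$\phi(2/5)-\phi(1/80)\ge\int_{1/80}^{0.39}(y-0.1)\,dy>0.$$

By Corollary 1, small shuffles select $2/5$ under every improving dynamic.

Now take the tempered BRD with $Q(g)=\min\{1,g/1000\}$. If the aggregate strategy is ever below $0.03$, it never reaches $0.05$ afterwards. Indeed, until then only types below $0.05$ can enter, and they have mass $0.02$. So it converges to $1/80$, which is therefore distributionally stable.

Next, start at $2/5$ with the highest types participating. They leave at rate one, while nobody enters at a rate above $0.00105$. At time $4$, the aggregate strategy is at most $0.4e^{-4}+0.0042<0.03$. Thus $2/5$ is not distributionally stable. Under the same dynamic, the two notions select opposite equilibria.

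Unrestricted shuffles do not restore the equivalence. Suppose that a uniformly random permutation of all types occurs at rate $\varepsilon$, with $N$ large. By the counting argument above, one shuffle cannot move the society from near $1/80$ to near another equilibrium. From near either of the other two, one shuffle can give every participant a type above $1$, after which all of them may leave before anyone enters. So only compositions near $1/80$ are stochastically stable. This is true under the standard BRD too, although $2/5$ is distributionally stable under that dynamic. ∎

## 4.2 Selection when revisions become more sensitive to payoff gains

Zusai (2018a, Section 5) ranks stable equilibria by the largest deficit $|D|$ of the cut-off type in their basins. The global game compares the *areas* under $|D|$, whereas his criterion compares the *heights*. Both arise from shuffles.

Let an agent with gain $g>0$ switch at rate

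$$Q(g)\,\varepsilon^{1-w(g)}. \tag{3}$$

Here $Q$ takes values in $(0,1]$. The function $w:[0,\infty)\to[0,1]$ is continuous, nondecreasing, and positive on $(0,\infty)$. The case $w\equiv1$ is a fixed tempered BRD. If $w$ is increasing, agents with larger gains become arbitrarily faster than those with smaller gains as $\varepsilon\to0$.

**Theorem 3** (Selection at a given payoff sensitivity). *Consider a binary game with $F$ continuous and strictly increasing, under Assumptions 1 and 2 and the rates (3). Let $V$ be an open neighborhood of the maximizers of*

$$\phi_w(x):=\int_0^xw(|D(y)|)\,D(y)\,dy.$$

*There is $\bar\delta>0$ such that, for every kernel of size $\delta\le\bar\delta$ and all sufficiently large $N$, every stochastically stable composition has its aggregate strategy in $V$.*

Suppose that there are three equilibria $x_L<x_M<x_H$, of which the outer two are stable. Take $w(g)=\min\{1,g/\bar g\}^n$ with $\bar g\ge\max|D|$. Then $x_H$ is selected if

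$$\int_{x_M}^{x_H}|D|^{n+1}>\int_{x_L}^{x_M}|D|^{n+1},$$

and $x_L$ is selected if the reverse inequality holds. For $n=0$, this is the global-game criterion. For large $n$, it selects the side on which $\max|D|$ is greater, whenever the two maxima differ. That is Zusai's criterion.

# 5 Concluding remarks

Disturbances to the strategy composition alone can produce the global-game selection, without mistakes, aggregate shocks or incomplete information. Distributional stability asks whether some reassignment of types can upset an equilibrium. Stochastic stability under small shuffles depends instead on how far types must travel in total, and the potential measures that distance.

The results concern stationary distributions and give no guarantee that selection is fast. Theorem 3 is proved only with $\varepsilon\to0$ taken before $N\to\infty$. We also leave open what small shuffles select in supermodular games without a potential, where the global-game selection can itself depend on the noise.

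# A Proofs

## A.1 Proof of Theorem 1

Fix a small $r\in(0,1/4]$. It suffices to prove (1) with $O(r)$ in place of $\eta$, where the constants in $O(\cdot)$ depend only on $F$ and $\mathbb P$. The letter $C$ denotes constants that may also depend on $r,\delta,K$ and $q$, but not on $N$, $\varepsilon$ or the compositions involved. All lower bounds imposed on $N$ are independent of $\varepsilon$, and all upper bounds imposed on $\varepsilon$ are independent of $N$.

We work with the discrete-time chain $X(t)$ in which each revision or swap occurs with probability equal to its rate divided by $2N$. Its stationary distribution is $\mu$. Gains are bounded, so $|\Phi(X)-\Phi(Y)|=O(d(X,Y))$. Subtract a constant from $\Phi$ so that $\Phi^*=0$.

Let $\omega(s)$ be the maximum of $\|F(x)-F(y)\|$ subject to $\sum_a|x_a-y_a|\le2s$. Then

$$|u_a(\bar x(X),\theta)-u_a(\bar x(Y),\theta')|\le\omega(d(X,Y))+\|\theta-\theta'\|. \tag{A.1}$$

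The same bound applies to the payoff difference between any two actions.

Index the aggregate equilibria as $x^k$. Let $X^k$ be a composition in which every position takes a best response to $x^k$. By Assumption 1, $\bar x(X^k)\to x^k$. Define

$$\Phi_k:=\Phi(X^k),\qquad E_k:=\{X:d(X,X^k)\le r\},\qquad E:=\bigcup_kE_k .$$

For small $r$ and large $N$, the aggregate strategies of different sets $E_k$ are bounded away from each other.

**Lemma 1.** *There is $\gamma\in(0,1]$ such that, for large $N$ and every $X\notin E$, at least $\gamma N$ positions have $u_{X_i}(\bar x(X),\theta^i)\ge\gamma$.*

*Proof.* Otherwise there is a sequence of compositions $X\notin E$, with $N\to\infty$ and $\bar x(X)\to x$, in which all but a vanishing fraction of positions have vanishing deficits. Consider the fraction of positions whose two best actions at $x$ differ in payoff by at most $s$. By Assumption 1 and weak convergence, its upper limit tends to zero with $s$. So all but a vanishing fraction of positions take their unique best response to $x$. Hence $x=x^k$ for some $k$, and $d(X,X^k)\to0$. This contradicts $X\notin E$. □

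Choose $\zeta\in(0,\min\{r,\gamma/2\}]$ with $\omega(3\zeta)\le r\gamma$. Let $\bar\delta$ be the smaller of $r\gamma$ and the least slack in Assumption 2. Fix a kernel of size $\delta\le\bar\delta$. Take $N$ so large that every gain in the $N$-agent game is within $\delta/8$ of the corresponding payoff difference computed from $F$.

Put $\delta_1:=\delta/(1+r)$ and $\sigma:=(\delta-\delta_1)/5$. Choose a finite set $\Gamma\subset\Theta$ such that every type is within $\sigma$ of a point of $\Gamma$. Since $\mathbb P$ has full support, there is $\alpha\in(0,\zeta/|\Gamma|]$ with the following property for large $N$: there are disjoint sets $H_g$, $g\in\Gamma$, each consisting of $\lfloor\alpha N\rfloor$ positions with types within $\sigma$ of $g$. Their union $H$ is the set of *reserved* positions, and $|H|\le\zeta N$.

Let $[X]$ be the set of compositions that agree with $X$ outside $H$. We say that *$X\to Y$ costs at most $c$* if, from every composition in $[X]$, the chain visits $[Y]$ within $CN$ steps with probability at least $e^{-CN-\beta Nc}$. By the Markov property, costs add over a bounded number of consecutive legs.

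**Lemma 2.** *For all $X$ and $Y$, $X\to Y$ costs at most*

$$\frac{1+r}{N}\sum_{i:X_i\ne Y_i}\Big[u_{Y_i}(\bar x(X),\theta^i)+\omega(d(X,Y)+\zeta)+3\delta\Big].$$

*In particular, it costs $O(d(X,Y))$.*

*Proof.* Consider the positions outside $H$ at which $X$ and $Y$ differ. Group them by their nearest point $g\in\Gamma$ and their target action $a=Y_i$. Cut the groups into a bounded number of batches, each of size at most $\lfloor\alpha N\rfloor$. We treat the batches in turn, changing only their positions and those in $H$. Thus the current composition always stays within $d(X,Y)+\zeta$ of $X$.

Take a batch $S_0$ with point $g$ and target $a$. Define a path $\theta(t)$ in $\Theta$ from $\theta(0)=g$ as follows. Raise coordinate $a$ at unit speed to its upper bound. Then lower all other coordinates at unit speed, stopping each at its lower bound. This path is 1-Lipschitz for $\|\cdot\|$, and

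$$\theta_a(t)-\theta_b(t)=\min\{g_a-g_b+t,\ \bar\theta_a-\underline\theta_b\}\qquad\text{for }b\ne a. \tag{A.2}$$

Let $L$ be the least integer with

$$L\delta_1\ge u_a(\bar x(X),g)+\omega(d(X,Y)+\zeta)+\delta .$$

For $l=1,\dots,L$, let $S_l$ consist of the first $|S_0|$ positions of $H_{g'}$, where $g'\in\Gamma$ is nearest to $\theta(l\delta_1)$. All types in $S_l$ are within $2\sigma$ of $\theta(l\delta_1)$. Types in consecutive sets are therefore within $\delta_1+4\sigma<\delta$ of each other. So $K$ is at least some constant $K_0>0$ on such pairs.

By (A.1), (A.2) and the choice of $\bar\delta$, action $a$ beats every other action by at least $\delta$ for type $\theta(L\delta_1)$ throughout the construction. Hence $a$ is the unique best response in the $N$-agent game for everyone in $S_L$, and switching to it gains at least $\delta/4$.

First let those in $S_L$ who do not take $a$ switch to it, in any order. When $j$ of them remain, the next step is such a switch with probability at least $jq(\delta/4)/(2N)$.

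Then, for $l=L,\dots,1$, swap $S_l$ with $S_{l-1}$, using each position once. The two sets are either disjoint or equal, and in the latter case we skip the stage. When $j$ positions remain on each side, the next step is a suitable swap with probability at least $j^2K_0\varepsilon/(2N^2)$. At the end, all of $S_0$ takes $a$.

The total number of stages is bounded, and $n!/N^n\ge e^{-N}$ for every $n$. So the whole construction takes at most $CN$ steps and has probability at least $e^{-CN}\varepsilon^W$, where $W$ is the number of swaps. Each position $i\in S_0$ accounts for at most $L$ swaps, and

$$L\le\frac{1+r}{\delta}\Big[u_a(\bar x(X),\theta^i)+\omega(d(X,Y)+\zeta)+3\delta\Big].$$

Since $\varepsilon^{1/\delta}=e^{-\beta}$, the claim follows. □

**Lemma 3.** *Each composition $Z$ can be assigned an index $k(Z)$, equal to $k$ on $E_k$, such that:*

i) *$Z\to X^{k(Z)}$ costs $O(r)$;*

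ii) *for every $X\in E_{k(Z)}$, $X\to Z$ costs at most $\Phi_{k(Z)}-\Phi(Z)+O(r)$.*

*Proof.* If $Z\notin E$, use Lemma 1 to choose $\lceil\zeta N\rceil$ positions with deficits at least $\gamma$. Move them to best responses to $\bar x(Z)$, and call the result $Z^+$. Let $d:=d(Z,Z^+)\in[\zeta,2\zeta]$. Let $N\bar u$ be the sum of their deficits at $Z$, so that $\bar u\ge\gamma d$.

Changing these positions one at a time shows that $G:=\Phi(Z^+)-\Phi(Z)$ satisfies $|G-\bar u|\le2r\gamma d$. Hence

$$G\ge\gamma d/2\ge\gamma\zeta/2 .$$

By Lemma 2, $Z\to Z^+$ costs at most $(1+r)4r\gamma d=O(r)G$. By Lemma 2 and (A.1), $Z^+\to Z$ costs at most

$$(1+r)(\bar u+5r\gamma d)\le(1+O(r))G.$$

Since $\Phi$ is bounded, iterating $Z\mapsto Z^+$ reaches some $Z'\in E_k$ after a bounded number of legs. Set $k(Z)=k$. If $Z\in E$, take $Z'=Z$. Summing over the legs, $Z\to Z'$ costs $O(r)$, and $Z'\to Z$ costs at most $\Phi(Z')-\Phi(Z)+O(r)$. Finally, moves within $E_k$ cost $O(r)$, and $\Phi(Z')=\Phi_k+O(r)$. □

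Let $T$ be the transition operator of the chain, and put $M(X):=e^{-(1-r)\beta N\Phi(X)}$.

**Lemma 4.** *There is $p>0$, independent of $N$ and $\varepsilon$, such that for small $\varepsilon$ we have $TM\le2M$ everywhere and $TM\le(1-p)M$ outside $E$.*

*Proof.* A swap of positions $i,j$ holding actions $a,b$ changes $N\Phi$ by $(\theta^j-\theta^i)_a-(\theta^j-\theta^i)_b$, which is at least $-\delta$. So it multiplies $M$ by at most $\varepsilon^{r-1}$. The probability of a swap is at most $\varepsilon$, so swaps contribute at most $\varepsilon^rM$ to $TM$. Revisions lower $M$. This proves the first claim.

Put $p:=\gamma q(\gamma/2)/8$. By Lemma 1, outside $E$ a revision with gain at least $\gamma/2$ occurs with probability at least $4p$. For small $\varepsilon$, such a revision at least halves $M$. Thus $TM\le(1-2p+\varepsilon^r)M\le(1-p)M$. □

*Proof of Theorem 1.* Write $y\lesssim z$ for $y\le e^{O(r)\beta N}z$. For small $\varepsilon$, this notation absorbs all factors $e^{CN}$. Define

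$$m_k:=\mu(E_k)\,e^{-\beta N\Phi_k}.$$

*Step 1: bounds in terms of the $m_k$.* Stationarity gives $\sum_X\mu(X)(TM-M)(X)=0$. By Lemma 4,

$$p\sum_{X\notin E}\mu(X)M(X)\le\sum_{X\in E}\mu(X)M(X).$$

We have $M=e^{-\beta N(\Phi+O(r))}$ everywhere, and $\Phi=\Phi_k+O(r)$ on $E_k$. It follows that

$$\mu(X)\lesssim e^{\beta N\Phi(X)}\max_km_k\qquad\text{for every }X. \tag{A.3}$$

The stationary chain visits $[X]$ within $CN$ steps with probability at most $(CN+1)\mu([X])$. Lemma 3(ii) bounds the same probability from below, by considering starts in $E_{k(X)}$. Hence

$$\mu([X])\gtrsim e^{\beta N\Phi(X)}\min_km_k\qquad\text{for every }X. \tag{A.4}$$

*Step 2: the $m_k$ are comparable.* Split the indices into two nonempty sets $S$ and $S'$. Let $E_S$ and $E_{S'}$ be the corresponding unions of the $E_k$. Let $\tau$ be the first time $t\ge1$ with $X(t)\in E$, and put

$$J(S,S'):=\Pr\nolimits_\mu\{X(0)\in E_S,\ X(\tau)\in E_{S'}\}.$$

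The restriction of $\mu$ to $E$ is invariant for the chain observed on $E$. Therefore $J(S,S')=J(S',S)$.

Let $\mathcal Z$ be the set of compositions $Z$ with $k(Z)\in S$ that differ in at most two positions from some $Z'$ with $k(Z')\in S'$. This set is nonempty. Put $h:=\max_{\mathcal Z}\Phi$.

A passage counted in $J(S',S)$ visits $\mathcal Z$ at some time in $[1,\tau]$. At that time, $M\ge e^{-(1-r)\beta Nh}$. By Lemma 4, $M(X(t\wedge\tau))$, $t\ge1$, is a nonnegative supermartingale, and its initial mean given $X(0)$ is at most $2M(X(0))$. The maximal inequality gives

$$J(S',S)\le2e^{(1-r)\beta Nh}\sum_{X\in E_{S'}}\mu(X)M(X)\lesssim e^{\beta Nh}\max_{l\in S'}m_l .$$

For the opposite direction, take $Z\in\mathcal Z$ with $\Phi(Z)=h$, together with its neighbor $Z'$. Put $k=k(Z)$ and $l=k(Z')$. For every $X\in E_k$, the route $X\to Z\to Z'\to X^l$ costs at most $\Phi_k-h+O(r)$, by Lemmas 2 and 3. Moreover, $[X^l]\subset E_l$.

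A trajectory that goes from $E_S$ to $E_{S'}$ within $CN$ steps has a time $t<CN$ at which it is in $E_S$ and its next visit to $E$ is in $E_{S'}$. By stationarity,

$$CN\cdot J(S,S')\gtrsim\mu(E_k)e^{-\beta N(\Phi_k-h)}=e^{\beta Nh}m_k .$$

Combining the two estimates yields $\min_{k\in S}m_k\lesssim\max_{l\in S'}m_l$. Apply this with $S$ the indices of the $j$ largest $m_k$, for each $j$. By Assumption 3, we obtain $\max_km_k\lesssim\min_km_k$.

*Step 3: normalization.* Summing (A.3) over the $A^N$ compositions gives $1\lesssim\max_km_k$. Applying (A.4) at a maximizer of $\Phi$ gives $\min_km_k\lesssim1$. By Step 2, $1\lesssim m_k\lesssim1$ for every $k$. Since $[X]$ lies within distance $r$ of $X$, (A.3) and (A.4) now give (1). □

## A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We return to the original normalization of $\Phi$. Take a joint distribution of types and actions that attains $\max\phi$. Partition $\Theta$ into finitely many small cells with $\mathbb P$-null boundaries. Within each cell, allocate actions to positions in the proportions of this distribution, up to rounding. This shows that $\liminf_N\Phi^*\ge\max\phi$.

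On the other hand, take any sequence of compositions with $N\to\infty$ and $\bar x(X)\notin V$. Along a subsequence, their empirical joint distributions converge to one with marginals $\mathbb P$ and some $x\notin V$. Along this subsequence, $\lim\Phi(X)\le\phi(x)<\max\phi$.

So there is $c>0$ such that, for large $N$, $\bar x(X)\notin V$ implies $\Phi(X)\le\Phi^*-3c$. Apply Theorem 1 with $\eta=c$, and sum over at most $A^N\le e^{\beta Nc}$ compositions. □

*Proof of Corollary 2.* We first recall why $X^G(0)$ maximizes $\Phi$, following Ui's (2001) argument. Put $\Psi_s(X):=N\Phi(X)+s\sum_iX_i$. In the global game, some strategy profile maximizes the expectation of $\Psi_s$, by compactness and continuity in distributional strategies (Milgrom and Weber, 1985). Since $\Psi_s$ is a potential, this profile is a Bayesian equilibrium. So its play converges to $X^G(s)$ for almost every $s$.

Its value is at least that of the profile in which each agent plays his part of a maximizer of $\Psi$ at his own signal. The latter value tends to $\mathbb E\max\Psi_s$, because the maximizer can be chosen piecewise constant in $s$. Hence $X^G(s)$ maximizes $\Psi_s$ for almost every $s$. Near $s=0$, this maximizer is the unique maximizer of $\Phi$. By monotonicity, it equals $X^G(0)$.

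Now take a small $r\le\eta/2$ in Section A.1. The proof of Lemma 3 shows that $\Phi\le\Phi^*-\gamma\zeta/2$ outside $E$. By the proof of Corollary 1, near-maximizers of $\Phi$ have aggregate strategies near the unique maximizer of $\phi$. Thus, for some $c>0$ and all large $N$, the compositions with $\Phi>\Phi^*-3c$ lie in a single $E_k$. They are therefore within $2r$ of $X^G(0)$. Conclude as in Corollary 1. □

## A.3 A lemma on order statistics

Give each position a real label $\ell_i$. For a set $I$ of positions, let $\ell_{(1)}\le\ell_{(2)}\le\cdots$ be the labels of its members, with $\ell_{(k)}=+\infty$ for $k>|I|$. Given thresholds $t_1\le\dots\le t_N$ and weights $w_k\ge0$, define

$$\Lambda(I):=\sum_kw_k\,(t_k-\ell_{(k)})_+ .$$

**Lemma 5.** *Adding a member does not lower $\Lambda$. Removing a member whose label is at least $t_{|I|}$ does not change it. Replacing a member $i$ by a non-member $j$ lowers it by at most $|\ell_j-\ell_i|$ times the largest $w_k$ for which $\ell_{(k)}$ increases.*

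*Proof.* Adding a member weakly lowers every $\ell_{(k)}$. In the second case, the terms at or above the rank of the removed member are zero both before and after, and the others are unchanged. In the third, the order statistics all move in the same direction, by $|\ell_j-\ell_i|$ in total. □

## A.4 Proof of Theorem 2

The "if" part is Corollary 1. Suppose that $|\cdot|$ is not a multiple of $\|\cdot\|$. Rescale it so that $\|z\|\le|z|$ for all $z$, with equality for some nonconstant $z$.

*Step 1: an asymmetry.* Call an ordered pair of actions $(a,c)$ *tight* if some $v$ has $|v|=1$, $v_a=0$ and $v_c=1$. Such a $v$ lies in $[0,1]^A$, because $\|v\|\le1$. By the rescaling, a tight pair exists. Write $\mathbf 1_R$ for the indicator vector of $R\subset\mathcal A$.

We claim that there are a tight pair $(a,c)$ and a set $R$, containing $a$ but not $c$, with $|\mathbf 1_R|>1$. Suppose not. Then $|e_a|=1$ whenever $(a,c)$ is tight. So $(b,a)$ is tight for every $b\ne a$, and hence $|e_b|=1$ for all $b$. Then every pair is tight, so $|\mathbf 1_R|=1$ for every nonempty proper subset $R$. Modulo constants, the unit ball of $\|\cdot\|$ is the convex hull of these vectors. Thus $|\cdot|=\|\cdot\|$, a contradiction.

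Fix such $a,c,v$ and $R$, and put

$$\kappa:=\min\{|z|:\ z_a=0,\ \ z_b\ge0\text{ for }b\in R,\ \ z_b\le-1\text{ for }b\notin R\}.$$

A feasible $z$ with $|z|\le1$ would have $\|z\|\le1$, which forces $z=\mathbf 1_R-\mathbf 1_{\mathcal A}$. Therefore $\kappa>1$.

*Step 2: the game.* Choose $p\in(1/3,1/2)$ with $\kappa p^2>(1-p)^2$. Let $F_a(x)=x_a-p$ and $F_b=0$ for $b\ne a$. In the $N$-agent game, each of $n$ users of $a$ earns $n/N-p$. This is a potential game, and it is supermodular when $a$ is ranked highest.

Let $\Theta$ be given by $\theta_a=0$ and $\theta_b\in[-2,2]$ for $b\ne a$. Let $\theta^0$ equal $-2$ on $R\setminus\{a\}$ and $0$ elsewhere. For a small $\eta>0$, let $\mathbb P$ spread mass $\eta$ uniformly over $\Theta$. The remaining mass is uniform on a sub-box of the same dimension on which $|\theta-\theta^0|<\eta$.

Assumptions 1 and 2 hold. An aggregate equilibrium is determined by $x_a$, which solves $x_a=\Pr(\max_{b\ne a}\theta_b\le x_a-p)$. The c.d.f. in this equation is piecewise polynomial. So Assumption 3 holds for all but finitely many $p$, and we perturb $p$ slightly if necessary.

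Given $x_a$, the maximum of $\phi$ is $x_a^2/2-px_a+O(\eta)$. Since $p<1/2$, every maximizer of $\phi$ has $x_a>3/4$ when $\eta$ is small.

Fix $\delta\le\eta$ and take $N$ large. Call a position *typical* if $|\theta^i-\theta^0|<\eta$. At least $(1-2\eta)N$ positions are typical, and their best alternative to $a$ pays between $-\eta$ and $\eta$. If $x_a<p-2\eta$, then $a$ is not a best response for any of them. So every Nash equilibrium either has $x_a\ge p-2\eta$ or is *low*, meaning that no typical position takes $a$. Low equilibria have $x_a\le2\eta$.

*Step 3: leaving the low equilibria.* If $a$ pays $-s<0$ and is a best response for type $\theta$, then $(\theta-\theta^0)/s$ is feasible in the definition of $\kappa$. Hence $|\theta-\theta^0|\ge\kappa s$. Apply Lemma 5 to the set of positions not taking $a$, with

$$\ell_i=|\theta^i-\theta^0|,\qquad t_k=\kappa\Big(p-\frac{N-k+1}{N}\Big),\qquad w_k=1 .$$

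Under the standard BRD, no revision lowers $\Lambda$. A swap lowers it by at most $\delta$. At a low equilibrium, $\Lambda\ge N(\kappa p^2/2-O(\eta))$. At any other equilibrium, $\Lambda\le2\kappa\eta N$. So moving from the former to the latter takes at least $(N/\delta)(\kappa p^2/2-O(\eta))$ swaps.

*Step 4: reaching the low equilibria.* Reserve at most $\eta N$ positions so that every type is within $\eta\delta/4$ of a reserved type. Start from any composition. While some typical unreserved position $i$ takes $a$, proceed as follows.

Draw the path from $\theta^i$ straight to $\theta^0$ and on to $\theta^0+((x_a-p)_++\eta)v$. It lies in $\Theta$. Mark points along it at intervals of $(1-\eta)\delta$, including its end, and choose a reserved position near each. The agent at the last position strictly prefers $c$ to $a$. So he takes an action other than $a$, after a revision if necessary. Swap this action back along the marked positions to $i$. This uses at most $((x_a-p)_++O(\eta))/\delta$ swaps.

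When $j$ typical unreserved users of $a$ remain, $x_a\le j/N+3\eta$. Summing over $j$, the total number of swaps is at most $(N/\delta)((1-p)^2/2+O(\eta))$. At the end, $x_a\le3\eta$ and no typical position switches to $a$ any more. Revisions then lead to a low equilibrium.

*Step 5.* Without swaps, the recurrent states are the Nash equilibria. By the radius–coradius theorem (Ellison, 2000), a set of them carries all the limit mass if leaving it for another equilibrium takes more swaps than are needed to reach it from any state. Since $\kappa p^2>(1-p)^2$, Steps 3 and 4 verify this for the low equilibria when $\eta$ is small. Thus $\mu\{x_a\le2\eta\}\to1$ as $\varepsilon\to0$, for every $\delta\le\eta$ and all large $N$. This contradicts (2) for $V=\{x:x_a>3/4\}$. □

## A.5 Proof of Theorem 3

Order the positions so that $\theta^1\le\dots\le\theta^N$. By Assumption 1, $\max_k|\theta^k-P^{-1}(k/N)|\to0$. Put $F_k:=F(k/N)$ and $D_k:=F_k-\theta^k$. Given $\delta<1$, take $N$ so large that consecutive types differ by at most $\delta^2$, that $F_{k+1}-F_k\le\delta$, and that $\theta^1<F(0)$ and $\theta^N>F(1)$.

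Let $X^{(n)}$ be the composition in which exactly the first $n$ positions participate. Since $F$ is strictly increasing, every Nash equilibrium has this form. We identify it with $n$.

*Step 1: a change of time.* Put $v(X)=1$ at Nash equilibria. Elsewhere put $v(X)=w(g(X))>0$, where $g(X)$ is the largest available gain. Consider the discrete-time chain whose transition probabilities from $X$ are the rates multiplied by $\varepsilon^{v(X)-1}/(2N)$.

The *resistance* of a transition is the exponent of $\varepsilon$ in its probability. A swap has resistance $v(X)$. A revision with gain $g$ has resistance $v(X)-w(g)\in[0,1]$. A revision with the largest gain has resistance zero, so the recurrent states of the limit chain are the Nash equilibria.

The stationary distribution $\tilde\mu$ of this chain satisfies $\mu(X)\propto\tilde\mu(X)\varepsilon^{v(X)-1}$. Nash equilibria are left with probability $O(\varepsilon)$, and the mean time to return to their set is bounded in $\varepsilon$. Hence every other state has $\tilde\mu(X)=O(\varepsilon)$, and so $\mu(X)\to0$. Thus $\mu$ and $\tilde\mu$ have the same limit.

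Let $\mathcal R(n,n')$ be the least total resistance of a path from equilibrium $n$ to equilibrium $n'$. By Young (1993, Theorem 4), the stochastically stable states are the roots of the spanning in-trees on the Nash equilibria that minimize the sum of $\mathcal R$.

*Step 2: a lower bound on $\mathcal R$.* Apply Lemma 5 to the set of participants, with $\ell_i=\theta^i$, $t_k=F_k$ and $w_k=w((D_k-\delta)_+)$. No revision lowers $\Lambda$.

We claim that a swap at $X$ lowers $\Lambda$ by at most $\delta v(X)$. This is clear if $v(X)=1$. Otherwise, suppose that the swap raises $\ell_{(k)}$, so that there are at least $k$ participants. If one of the first $k$ positions stays out, its gain is at least $D_k$. If all of them participate, the swap involves one of them and a non-participant of type at most $\theta^k+\delta$, whose gain is at least $D_k-\delta$. In both cases $w_k\le v(X)$, which proves the claim. Therefore, for $n>n'$,

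$$\delta\,\mathcal R(n,n')\ge\Lambda(X^{(n)})-\Lambda(X^{(n')})=\sum_{n'<k\le n}w_k\,(D_k)_+ . \tag{A.5}$$

*Step 3: an upper bound on $\mathcal R$.* We move from $X^{(k)}$ to $X^{(k-1)}$. If $D_k<0$, position $k$ simply leaves. Otherwise, swap its participant upward to the first position with type above $F_k$, and let him leave there.

Every swap but the last can advance his type by at least $\delta-\delta^2$. Before each swap, no participant has a positive gain, and non-participants gain at most $D_k+\delta$. Only the first of these states can be a Nash equilibrium. So, for $n>n'$,

$$\delta\,\mathcal R(n,n')\le\sum_{n'<k\le n}\Big[\frac{w(|D_k|+\delta)\,(D_k)_+}{1-\delta}+3\delta\Big]. \tag{A.6}$$

The summands in (A.5) and (A.6) are nonnegative. Both equal $w(|D_k|)(D_k)_++o(1)$, uniformly as $\delta\to0$. Exchanging the roles of the two actions gives the same bounds for upward moves, with $-D_k$ in place of $D_k$.

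*Step 4: trees.* Let $n_-$ and $n_+$ be the least and greatest equilibria, and consider a tree rooted at $n$. Each $k\in(n,n_+]$ is crossed by a downward edge, and each $k\in(n_-,n]$ by an upward edge. The tree that joins adjacent equilibria crosses each of them exactly once. Hence $\delta/N$ times the minimal resistance of a tree rooted at $n$ equals

$$\frac1N\sum_{n<k\le n_+}w(|D_k|)(D_k)_++\frac1N\sum_{n_-<k\le n}w(|D_k|)(-D_k)_++o(1).$$

Up to a term that does not depend on $n$, this is $-\psi(n)+o(1)$, where

$$\psi(n):=\frac1N\sum_{k\le n}w(|D_k|)\,D_k .$$

Since $D_1>0>D_N$, a maximizer of $\psi$ over $\{0,\dots,N\}$ is interior. It satisfies $D_n\ge0\ge D_{n+1}$, so it is a Nash equilibrium. Every stochastically stable $n$ therefore maximizes $\psi$ up to an error that vanishes with $\delta$. Finally, $\psi(n)-\phi_w(n/N)\to0$ uniformly as $N\to\infty$. By continuity of $\phi_w$, it follows that $n/N\in V$ for small $\delta$ and large $N$. □
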